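# Reduced Complexity Filtering without Total Positivity: Exact Stochastic Dominance Bounds and Optimal Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines exactly when one Hidden Markov Model (HMM) filter bounds another in the monotone likelihood ratio (MLR) order at all times, for every prior and sensor. Krishnamurthy and Rojas gave a sufficient condition: a copositive ordering of the transition matrices together with total positivity of order 2 (TP2). We show that the worst case odds ratios between two filters obey a closed finite dimensional recursion. This yields a necessary and sufficient condition, the exact worst case variational distance, and the best MLR bounds obtainable from a mismatched posterior. For every positive transition matrix, TP2 or not, we then construct rank $R$ bounding filters with error $O(1/R)$, uniformly over time and observations. The constant depends only on the total size of the log odds ratios of the matrix. Finally, the order $1/R$ is shown to be optimal.

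## I. Introduction

Let $\{x_k\}$ be a Markov chain on $\{1,\dots,X\}$ with transition matrix $P$, observed through a sensor with likelihoods $B_{xy}$. With $B_y=\operatorname{diag}(B_{1y},\dots,B_{Xy})$, the posterior of $x_k$ given $y_1,\dots,y_k$ is

$$\pi_k=T(\pi_{k-1},y_k;P)=\frac{B_{y_k}P'\pi_{k-1}}{\mathbf 1'B_{y_k}P'\pi_{k-1}}. \tag{1}$$

One update takes $O(X^2)$ operations. Replacing $P$ by a matrix of rank $R$ lowers this to $O(XR)$, but changes the posterior.

Krishnamurthy and Rojas [1, Theorem 1] showed how to control the direction of the change. Suppose $\underline P\preceq P\preceq\bar P$ in a copositive ordering, and $P$ is TP2. Then the three filters satisfy

$$\underline\pi_k\le_r\pi_k\le_r\bar\pi_k\quad\text{for all }k, \tag{2}$$

whatever the common prior and the sensor. Here $\le_r$ is the MLR order. They search for low rank $\underline P,\bar P$ by copositive programming, with no guarantee on the rank needed for a given accuracy.

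### Motivation and Main Results

We ask: *Exactly when does the sandwich (2) hold, and how tight can it be at a given cost?* There are four results.

1. *Exact stochastic dominance bounds.* Theorem 1 gives a necessary and sufficient condition for (2), with no TP2 assumption. The all-time guarantee of [1] corresponds to one particular certificate for this condition. When the condition fails for positive matrices, a fixed diagonal reweighting of the output restores the sandwich. We identify the optimal reweighting and its exact worst case error.

2. *Explicit low rank matrices.* Theorem 2 constructs rank $R$ bounds for every positive $P$. Their error is at most $C(V)/R$ at all times, where $V$ is the sum of the absolute local log odds ratios of $P$.

3. *A two-resolution filter.* Theorem 3 gives a sandwich of width $\epsilon$ at cost $O(XV/\epsilon)$ per step, plus a term independent of $X$.

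4. *Lower bounds.* Theorem 4 shows that the order $1/R$ is optimal even for TP2 matrices. It also shows that, for large $X$, any deterministic method with error $\epsilon$ must store $\Omega(XV/\epsilon)$ bits about $P$.

### Related Work

The closest result is [1, Theorem 1], which reappears with the same TP2 hypothesis in [2, Theorem 4.6.1]. It builds on the monotonicity theory of [3], [4].

Birkhoff's contraction theorem [5] was applied to filter stability in [6], and to time-uniform approximation in [7]. Related error estimates appear in [8]–[10], and [11] propagates bounds on marginals in graphical models. These works give upper estimates of the error. To our knowledge, an exact recursion for the worst case error, and a characterization of all-time MLR dominance, are new.

We borrow several ingredients. Lemma 1 is a reduction to pairs of the kind proved by Quah and Strulovici [12] for sums of single crossing functions. The sharp comparison of variational and Hilbert distances is in Cohen and Fausti [13]. The first estimate in Lemma 3 is the standard argument of [7]. Subdivision by variation is used for low rank approximation of Monge matrices in [14], and aggregated bounding matrices are familiar for the first order stochastic order [15].

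## II. Stochastic Dominance of Filters: Necessary and Sufficient Conditions

This section presents the main result, Theorem 1. Proofs are in the Appendix.

### A. Signal Model and Mismatched Filter

Let $X\ge2$. A vector or matrix is *positive* if all its entries are strictly positive. Let $P$ be a transition matrix and $Q$ a nonnegative $X\times X$ matrix, neither with a zero column. We compare (1) with

$$q_k=T(q_{k-1},y_k;Q),\qquad q_0=\pi_0 .$$

A *run* consists of a positive prior and a sequence of positive likelihood vectors. On a run, $\pi_k$ and $q_k$ are positive.

Every finite run occurs with positive probability for some time-invariant sensor: scale the likelihood vectors down and add one more observation symbol. Quantifying over runs therefore means leaving the sensor unrestricted, as in [1]. MLR inequalities valid on all runs extend by continuity to priors and likelihoods with zeros, whenever the filters are defined.

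### B. Preliminary Definitions

*1) Orders and distances.* We write $q\le_r p$ if $q(j)p(l)\le q(l)p(j)$ for all $j>l$. A matrix is TP2 if its $2\times2$ minors are nonnegative. In that case $q\le_r p$ implies $P'q\le_rP'p$ [3].

The copositive ordering $Q\preceq P$ of [1] requires, for each $j<X$, that

$$\pi'M^{(j)}\pi:=(Q'\pi)_j(P'\pi)_{j+1}-(Q'\pi)_{j+1}(P'\pi)_j\ge0\quad\text{for all }\pi\ge0,$$

where $M^{(j)}$ is symmetric. Equivalently, $Q'\pi\le_rP'\pi$ for all $\pi\geq 0$.

For positive vectors, define the odds ratios and the Hilbert distance by

$$\Lambda_{jl}(q,p)=\frac{q(j)p(l)}{q(l)p(j)},\qquad h(q,p)=\max_{j,l}\log\Lambda_{jl}(q,p).$$

Both are unchanged by rescaling either vector, or by applying Bayes' rule to both with the same likelihood. We have $q\le_rp$ if and only if $\Lambda_{j+1,j}\le1$ for all $j$, and then $h=\log\Lambda_{1X}$. For probability vectors, $\|q-p\|_{TV}\le\tanh(h/4)$ [13], where $\|\cdot\|_{TV}$ is half the $l_1$ norm.

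**Result 1** (Birkhoff [5]). *For a positive, possibly rectangular, matrix $A$, put*

$$\Delta(A)=\max_{i,m,j,l}\log\frac{A_{ij}A_{ml}}{A_{il}A_{mj}},\qquad\tau(A)=\tanh\frac{\Delta(A)}4 .$$

*Then $h(A'q,A'p)\le\tau(A)\,h(q,p)$ for all positive $q,p$.*

*2) The odds ratio operator.* Fix $j\ne l$, $i\ne m$ and $0<t<\infty$. Let $\varphi^{jl}_{im}(t)$ be the least $r\ge0$ such that

$$(tuQ_{ij}+vQ_{mj})(uP_{il}+vP_{ml})\le r\,(tuQ_{il}+vQ_{ml})(uP_{ij}+vP_{mj})\quad\text{for all }u,v\ge0, \tag{3}$$

or $\infty$ if there is none. With $c_{ab}=rQ_{al}P_{bj}-Q_{aj}P_{bl}$, condition (3) reads

$$c_{ii}\ge0,\qquad c_{mm}\ge0,\qquad tc_{im}+c_{mi}\ge-2\sqrt{t\,c_{ii}c_{mm}} .$$

So $\varphi$ is evaluated by solving linear and quadratic equations in $r$. Put $\varphi^{jl}_{im}(\infty)=\sup_t\varphi^{jl}_{im}(t)$.

Call $(i,m)$ *aligned* with $(j,l)$ if $Q_{ij}Q_{ml}\ge Q_{il}Q_{mj}$. At least one of $(i,m)$ and $(m,i)$ is aligned.

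**Definition 1.** For an array $G=(G_{jl})_{j\ne l}$ with entries in $(0,\infty]$, let

$$\Phi(G)_{jl}=\max\{\varphi^{jl}_{im}(G_{im}):(i,m)\text{ aligned with }(j,l)\}.$$

Let $J$ be the array of ones, and put $\Gamma=\sup_{k\ge1}\Phi^k(J)$. Inequalities, suprema and the maximum $\vee$ of arrays are taken entrywise.

### C. Exact Sample Path Bounds for the Posterior

> **Theorem 1 (Exact Stochastic Dominance Bounds).** Let $P,Q$ be as in Section II-A.
>
> 1. For every $k\ge0$ and $j\ne l$,
> $$\sup_{\rm runs}\Lambda_{jl}(q_k,\pi_k)=\Phi^k(J)_{jl}.$$
> Consequently,
> $$\sup_{k\ge1}\sup_{\rm runs}\|q_k-\pi_k\|_{TV}=\tanh\Big(\tfrac14\log\max_{j\ne l}\Gamma_{jl}\Big).$$
>
> 2. The ordering $q_k\le_r\pi_k$ holds for all $k$ and all runs **if and only if** some array $G$ satisfies
> $$G\ge J,\qquad\Phi(G)\le G,\qquad G_{jl}=1\ \text{ for }j>l. \tag{4}$$
> The criterion for $\pi_k\le_rq_k$ is the same with $j<l$.
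>
> 3. Suppose all $\Gamma_{j+1,j}$ are finite. Let $\underline D=\operatorname{diag}(d)$, where $d_1=1$ and $d_{j+1}/d_j=1/\Gamma_{j+1,j}$. Then $\underline\pi_k\propto\underline Dq_k$ satisfies $\underline\pi_k\le_r\pi_k$ for all $k\ge1$ and all runs, and
> $$\sup_{k\ge1}\sup_{\rm runs}h(\underline\pi_k,\pi_k)=\log\Big(\Gamma_{1X}\prod_{j<X}\Gamma_{j+1,j}\Big).$$
> This bound is best possible. If a map $f$ with positive vector values satisfies $f(q_k)\le_r\pi_k$ for all $k\ge1$ and all runs, then all $\Gamma_{j+1,j}$ are finite and $f(q_k)\le_r\underline\pi_k$. Symmetrically, the best upper bound uses the ratios $d_{j+1}/d_j=\Gamma_{j,j+1}$.
>
> 4. If $P$ and $Q$ are positive, then $\Gamma$ is finite, so both bounds exist. Moreover, $\Gamma$ is the unique finite fixed point of $G\mapsto\Phi(J\vee G)$. This map contracts the distance $\max_{j\neq l}|\log(G_{jl}/\tilde G_{jl})|$ by the factor $\tau(Q)<1$.

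Statement 1 replaces an optimization over all sensors and observation histories by a recursion on $X(X-1)$ numbers. One iteration takes $O(X^4)$ evaluations of $\varphi$ and is done offline.

Statement 2 contains the all-time result of [1]. If $Q\preceq P$ and $P$ is TP2, then $q\le_rp$ implies $Q'q\le_rP'q\le_rP'p$. By Lemma 2 in the Appendix, the array with $1$ below the diagonal and $\infty$ above it therefore satisfies (4). Finite entries above the diagonal certify further pairs of matrices, as Example 1 shows.

Statements 3 and 4 remove both hypotheses of [1] for positive matrices. The reweighting costs $O(X)$ per step and is not fed back into the filter. Example 2 shows that it cannot be omitted in general. Under the hypotheses of [1] we have $\Gamma_{j+1,j}\le1$, so the reweighting can only tighten the bound given there.

As in [1], the sandwich (2) orders the conditional means. It also orders the MAP estimates, with ties broken toward the smallest state.

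*Why is the recursion exact?* An observation can reweight both posteriors arbitrarily while leaving their odds ratios unchanged. Among all such reweightings, the worst one for the next step is approached on just two states. On two states, a single odds ratio describes the pair up to reweighting.

### D. Checking the Conditions

The reduction to two states also simplifies the copositive ordering itself.

**Corollary 1.** *$Q\preceq P$ if and only if every $2\times2$ principal submatrix of every $M^{(j)}$ is copositive.*

For $M=M^{(j)}$, this means that $M_{ii},M_{mm}\ge0$ and that $s^2\le M_{ii}M_{mm}$ for some $s\le M_{im}$. The copositive constraints in [1] are thus exactly representable by $O(X^3)$ second order cone constraints. The simplicial refinement used there is unnecessary.

For rational $P,Q$, solvability of (4) is decidable by Tarski's theorem, after enumerating which entries of $G$ are infinite. No such test exists for one specified sensor.

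**Proposition 1.** *Given rational transition matrices $P,Q$, a rational prior and a finite rational sensor, all possibly with zero entries, it is undecidable whether $q_k\le_r\pi_k$ almost surely for all $k$.*

## III. Explicit Construction of Low Rank Transition Matrices

From now on $P$ is positive, with rows $P_i$. Define

$$\rho_{ij}=\frac{P_{i,j+1}}{P_{ij}},\qquad\theta_{ij}=\log\frac{\rho_{i+1,j}}{\rho_{ij}},\qquad U_i=\sum_j|\theta_{ij}|,\qquad V_j=\sum_i|\theta_{ij}|,\qquad V=\sum_jV_j .$$

Write $\Delta=\Delta(P)$ and

$$K=\frac1{1-\tau(P)}=\frac{1+e^{\Delta/2}}2 .$$

Every log odds ratio of $P$ is, up to sign, a sum of $\theta_{ij}$ over a rectangle. Hence $\Delta\le V$, with equality if $P$ is TP2. If $V=0$ then $P$ has rank one, so assume $V>0$.

The quantity $V$ need not grow with $X$. If $P_{ij}\propto e^{\psi(s_i,s_j)}$ on an increasing grid in $[0,1]$, with $\psi\in C^2$, then $V\le\iint|\partial_1\partial_2\psi|$. The mixed derivative may change sign.

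Given weights $w_1,\dots,w_{X-1}\ge0$ with total $w$, cut $[0,w]$ into $R$ equal pieces. Group the states $i$ according to the piece containing $w_1+\dots+w_{i-1}$, using a single group if $w=0$. We call this the *$R$-partition* for the weights. It has at most $R$ intervals, and the weights of the adjacent pairs $(i,i+1)$ inside any one interval sum to at most $w/R$.

Take the $R$-partition for $(U_i)$, and let $I(i)$ be the interval containing $i$. Define a transition matrix $Q$ by

$$\frac{Q_{i,j+1}}{Q_{ij}}=\min_{m\in I(i)}\rho_{mj}. \tag{5}$$

It has at most $R$ distinct rows, so its filter costs $O(XR)$ per step.

> **Theorem 2 (Rank $R$ Bounds).** Let $P$ be positive, $R\ge1$ and $\delta=V/R$. Let $Q$ be given by (5).
>
> 1. Put $\underline\pi_k\propto\operatorname{diag}(d)\,q_k$, where $d_{j+1}/d_j=e^{-K\delta V_j}$. For all $k\ge1$ and all runs,
> $$\underline\pi_k\le_r\pi_k,\qquad h(\underline\pi_k,\pi_k)\le\frac{(2+V)KV}{R}.$$
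>
> 2. If $P$ is also TP2, reweighting can be avoided. The transition matrix
> $$\underline P=\frac{Q+\kappa\,\mathbf 1P_1}{1+\kappa},\qquad\kappa=2\,\frac{P_{XX}}{P_{1X}}\sinh\delta,$$
> has rank at most $R$ and satisfies $\underline P\preceq P$. For all $k$ and all runs, its filter satisfies
> $$\underline\pi_k\le_r\pi_k,\qquad h(\underline\pi_k,\pi_k)\le\frac{2K\Delta e^\Delta}R.$$
> Also, $\|P'\pi-\underline P'\pi\|_1\le\Delta e^\Delta/R$ for every probability vector $\pi$.
>
> Reversing the order of the states gives upper bounds with the same guarantees.

Statement 2 applies directly to the design problem of [1], which minimizes the rank of $\underline P\preceq P$ subject to $\|P'\pi-\underline P'\pi\|_1\le\epsilon$. For positive TP2 matrices, its optimal value is at most $\lceil\Delta e^\Delta/\epsilon\rceil$, whatever the number of states.

## IV. A Two-Resolution Bounding Filter

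The factor $K$ in Theorem 2 measures how errors accumulate over time. It can be removed from the part of the cost that grows with $X$. The idea is to propagate a fine approximation and to use a coarser one only when forming the bounds.

**Algorithm 1.**

*Step 0 (offline).* Let $S=\lceil2KVR\rceil$. Take the $S$-partitions of the rows for $(U_i)$ and of the columns for $(V_j)$. Let $i^*$ and $j^\circ$ be the first elements of the intervals containing row $i$ and column $j$. Put

$$F_{ij}=\frac{P_{ij}P_{11}}{P_{i1}P_{1j}},\qquad Q_{ij}=\frac{P_{i1}P_{1j}}{P_{11}}\,F_{i^*j^\circ}.$$

For each $j<X$, take the $R$-partition of the rows for $(|\theta_{ij}|)_i$. Let $\underline\rho_{ij}$ be the minimum of $\rho_{\cdot j}$ on the interval containing $i$.

*Step 1.* At time $k$, compute for each $j<X$

$$s_j=\frac{\sum_iq_{k-1}(i)Q_{ij}\,\underline\rho_{ij}}{\sum_iq_{k-1}(i)Q_{ij}}.$$

*Step 2.* Form two positive vectors with successive ratios $s_je^{-V_j/R}$ and $s_je^{2V_j/R}$. Multiply each by $B_{y_k}$ and normalize to obtain $\underline\pi_k$ and $\bar\pi_k$.

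*Step 3.* Set $q_k=T(q_{k-1},y_k;Q)$.

> **Theorem 3.** For every positive $P$, all $k\ge1$ and all runs, Algorithm 1 satisfies (2) and $h(\underline\pi_k,\bar\pi_k)=3V/R$. It uses $O(XR+S^2)$ arithmetic operations per step and stores $O(XR+S^2)$ numbers.

A sandwich of width $\epsilon\le V$ therefore costs $O(XV/\epsilon+K^2V^4/\epsilon^2)$ operations per step.

## V. Optimality of the Bounds

> **Theorem 4 (Lower Bounds).** Fix $V_0>0$.
>
> 1. For every $X>R\ge1$ there is a positive TP2 transition matrix with $V=V_0$ and the following property. Let $Q$, as in Section II-A, have rank at most $R$, and let $d$ be positive. If $\operatorname{diag}(d)\,q_1\le_r\pi_1$ on all runs, then
> $$\sup_{\rm runs}h(\operatorname{diag}(d)\,q_1,\pi_1)\ge\frac{V_0}{4R}.$$
>
> 2. Consider a deterministic method that encodes $P$ in $N$ bits, and then computes a positive vector $\underline\pi_1$ from these bits and the run. Suppose $\underline\pi_1\le_r\pi_1$ and $h(\underline\pi_1,\pi_1)\le\epsilon$ on all runs, for all positive TP2 transition matrices on $X$ states with $V\le V_0$. Then
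> $$N\ge\frac{X-1}8\,\min\Big\{X,\Big\lfloor\frac{V_0}{8\epsilon}\Big\rfloor\Big\}.$$

By Statement 1 and Theorem 2, the best time-uniform error at rank $R<X$, in the worst case over $V\le V_0$, has exact order $1/R$. For $V_0\le1$ it lies between $V_0/(4R)$ and $4V_0/R$. By Theorem 1(3), nonlinear processing of $q_k$ cannot improve it.

Statement 2 is not restricted to low rank methods. It matches the leading storage term of Algorithm 1, apart from the number of bits used per stored number.

## VI. Examples

*1) Dominance without TP2.* Let

$$P=\begin{bmatrix}0.3&0.7\\0.6&0.4\end{bmatrix},\qquad Q=\begin{bmatrix}0.4&0.6\\0.7&0.3\end{bmatrix}.$$

Neither matrix is TP2. Nor is any transition matrix $A$ with $Q\preceq A\preceq P$, since it has $A_{12}\ge0.6>0.4\ge A_{22}$.

Nevertheless, $G_{21}=1$ and $G_{12}=4$ satisfy (4). Indeed, if $1\le\Lambda_{12}(q,p)\le4$, then $0\le p(2)-q(2)\le1/3$. The predicted probabilities of state 2 are $0.7-0.3p(2)$ and $0.6-0.3q(2)$. Both lie in $[0.3,0.7]$, and the first exceeds the second by an amount in $[0,0.1]$. Their odds ratio is therefore again in $[1,4]$, and Lemma 2 gives $\Phi(G)\le G$.

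*2) Reweighting is necessary.* Let

$$P=\begin{bmatrix}0.01&0.99\\0.99&0.01\end{bmatrix}.$$

A transition matrix satisfies $Q\preceq P$ exactly when $Q_{i2}\le P_{i2}$ for both $i$. This is also necessary for dominance at time 1. Put $\mu=\max_i(P_{i2}-Q_{i2})$. We claim that dominance fails at time 2 whenever $0<\mu\le3/4$.

Priors concentrating on the maximizing state give $\Phi(J)_{12}\ge t:=1+100\mu$. By choosing the first likelihood, we obtain

$$\sup_{\rm runs}\big(\pi_1(2)-q_1(2)\big)\ge\frac{\sqrt t-1}{\sqrt t+1}=\frac{100\mu}{(\sqrt t+1)^2}>\frac{\mu}{0.95}.$$

Hence, on some run,

$$(Q'q_1)_2-(P'\pi_1)_2\ge0.98\big(\pi_1(2)-q_1(2)\big)-\mu>0 .$$

So no transition matrix within entrywise distance $3/4$ of $P$, other than $P$ itself, gives an all-time lower bound without reweighting.

## VII. Discussion

Theorem 1 characterizes all-time MLR dominance and gives the optimal correction when dominance fails. Theorems 2 and 4 show that bounded $V$, with no sign condition on the odds ratios, suffices for low rank bounds at the optimal rate.

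Three limitations remain. The rates require $P$ to be positive. The dependence of the rank $R$ constant on large $V$ is not determined. Finally, Theorem 4(2) bounds storage and does not bound running time.

## Appendix: Proofs

### A. Proof of Theorem 1

We begin with two lemmas.

**Lemma 1.** *Let $a,b,c,d$ be nonnegative vectors. If $(a'w)(b'w)\le(c'w)(d'w)$ for every $w\ge0$ with at most two nonzero entries, then the inequality holds for every $w\ge0$.*

*Proof.* Suppose it fails at $w$. Then there is $\lambda>0$ with $a'w>\lambda c'w$ and $\lambda b'w>d'w$. Thus the planar vector

$$\sum_iw_i\,(a_i-\lambda c_i,\ \lambda b_i-d_i)$$

has positive coordinates. By Carathéodory's theorem for cones, the same vector is obtained from some $\tilde w\ge0$ with at most two nonzero entries. Multiplying $a'\tilde w>\lambda c'\tilde w\ge0$ by $\lambda b'\tilde w>d'\tilde w\ge0$ gives a contradiction. ∎

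Corollary 1 is Lemma 1 applied to the forms $\pi'M^{(j)}\pi$.

**Lemma 2.** *Let $\mathcal A$ be a nonempty set of pairs of positive vectors. Suppose it is closed under $(q,p)\mapsto(Wq,Wp)$ for every $W=\operatorname{diag}(w)$ with $w$ positive. If $G=\sup_{\mathcal A}\Lambda(q,p)$, then*

$$\sup_{\mathcal A}\Lambda(Q'q,P'p)=\Phi(G).$$

*Proof.* Fix $j\ne l$. We first show that, for an aligned pair $(i,m)$, the function $\varphi=\varphi^{jl}_{im}$ commutes with suprema.

Fix $u,v\geq 0$, and put $\alpha(t)=tuQ_{ij}+vQ_{mj}$ and $\beta(t)=tuQ_{il}+vQ_{ml}$. For $s<t$,

$$\alpha(s)\beta(t)-\alpha(t)\beta(s)=uv(s-t)(Q_{ij}Q_{ml}-Q_{il}Q_{mj})\le0.$$

Suppose (3) holds at $t$. If $\beta(t)>0$, multiplying by $\beta(s)/\beta(t)$ shows that it holds at $s$. If $\beta(t)=0$, its left side vanishes at $t$, and hence at $s$. So $\varphi$ is nondecreasing. Since (3) is closed under limits in $t$, $\varphi$ is also left continuous. Together with the definition of $\varphi(\infty)$, this proves the claim.

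Now fix a finite $r\ge0$. By the closure of $\mathcal A$ and continuity, $\Lambda_{jl}(Q'q,P'p)\le r$ holds throughout $\mathcal A$ if and only if

$$(Q'Wq)_j(P'Wp)_l\le r\,(Q'Wq)_l(P'Wp)_j \tag{6}$$

for all $(q,p)\in\mathcal A$ and all $w\ge0$. Each factor is a nonnegative linear form in $w$. By Lemma 1, it suffices to consider $w$ supported on a pair $\{i,m\}$, which we may order so that it is aligned.

Set $u=w_ip(i)$, $v=w_mp(m)$ and $t=\Lambda_{im}(q,p)$. After division by $q(m)/p(m)$, inequality (6) becomes (3). The condition is therefore equivalent to

$$\varphi^{jl}_{im}(\Lambda_{im}(q,p))\le r\quad\text{for all aligned }(i,m)\text{ and all }(q,p)\in\mathcal A.$$

By the claim, this is equivalent to $\Phi(G)_{jl}\le r$. ∎

The monotonicity of $\varphi$ also gives $\Phi(G\vee\tilde G)=\Phi(G)\vee\Phi(\tilde G)$. In particular, $\Phi$ is monotone.

*Statement 1.* Let $\mathcal A_k$ consist of the pairs $(q_k,\pi_k)$ over all runs, with each vector allowed an arbitrary positive scale. It has the closure property of Lemma 2: multiply the last likelihood by $W$, or the prior if $k=0$. On $\mathcal A_0$ we have $\Lambda=J$. Since

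$$\Lambda(q_{k+1},\pi_{k+1})=\Lambda(Q'q_k,P'\pi_k),$$

Lemma 2 and induction give the first formula.

Two numbers in $(0,1)$ whose log odds differ by $z\ge0$ differ by at most $\tanh(z/4)$. Equality holds when their log odds are $\pm z/2$. The log odds of any event under $q$ and $p$ differ by at most $h(q,p)$, which gives the upper bound on the variational distance. Conversely, reweight the last likelihood so that both posteriors concentrate on a pair attaining $h$, with opposite log odds. The variational distance then approaches $\tanh(h/4)$.

*Statement 2.* If (4) holds, monotonicity gives $\Phi^k(J)\le G$ for all $k$. Hence $\Lambda_{jl}(q_k,\pi_k)\le1$ for $j>l$.

Conversely, suppose the filters are always ordered, and let $G=J\vee\Gamma$. Then $G_{jl}=1$ for $j>l$. Lemma 2 applied to $\bigcup_{k\ge0}\mathcal A_k$ gives $\Phi(G)=\Gamma\le G$. The reverse ordering is treated in the same way.

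*Statement 3.* We have

$$\Lambda_{j+1,j}(\underline Dq_k,\pi_k)=\frac{\Lambda_{j+1,j}(q_k,\pi_k)}{\Gamma_{j+1,j}}\le1,$$

so $\underline\pi_k\le_r\pi_k$. Therefore $h(\underline\pi_k,\pi_k)=\log\big(\Lambda_{1X}(q_k,\pi_k)\,d_1/d_X\big)$. Taking suprema gives the error formula.

For optimality, fix a positive probability vector $q$. Given any run and any $k\ge1$, multiply the $k$th likelihood entrywise by $q/q_k$. The new run has $q_k=q$ and the same odds ratios at time $k$. The assumption on $f$ thus gives

$$0<\frac{f(q)_{j+1}}{f(q)_j}\le\frac{q(j+1)}{q(j)}\cdot\frac1{\Lambda_{j+1,j}(q_k,\pi_k)}.$$

Since the run and $k$ were arbitrary, $\Gamma_{j+1,j}<\infty$ and $f(q)\le_r\underline Dq$. Reversing the states gives the upper bound.

*Statement 4.* For positive $P,Q$,

$$\varphi^{jl}_{im}(t)=\sup_{u,v>0}\frac{\alpha(t)}{\beta(t)}\cdot\frac{uP_{il}+vP_{ml}}{uP_{ij}+vP_{mj}},$$

which is positive and finite. Apply Result 1 to the relevant $2\times2$ submatrix of $Q$ and the vectors $(tu,v)$ and $(su,v)$. It shows that $\log(\alpha/\beta)$ is $\tau(Q)$-Lipschitz in $\log t$. Suprema preserve this property, so $\Psi(G)=\Phi(J\vee G)$ is a contraction on finite positive arrays.

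Since $\Phi$ preserves maxima, $\Psi^n(J)=\max_{1\le k\le n}\Phi^k(J)$. This sequence increases to $\Gamma$, which must therefore be the fixed point. ∎

### B. Proof of Proposition 1

We use the undecidability of emptiness for probabilistic automata, due to Nasu and Honda; see [16, Theorem 1]. The input is a finite family of rational stochastic matrices $(A_\sigma)_{\sigma\in\Sigma}$, a rational distribution $\alpha$, and a $0$–$1$ vector $f$. It is undecidable whether some word $w=\sigma_1\cdots\sigma_n$ has $a(w):=\alpha'A_{\sigma_1}\cdots A_{\sigma_n}f>1/2$.

Build an HMM with absorbing states $1,2$, which emit a new symbol $\#$, and states $(s,\sigma)$, which emit $\sigma$. Under both $P$ and $Q$, the transition from $(s,\sigma)$ to $(\tilde s,\tilde\sigma)$ has probability $A_{\tilde\sigma}(s,\tilde s)/(2|\Sigma|)$. Under $P$, the transitions from $(s,\sigma)$ to $1$ and $2$ have probabilities $f(s)/2$ and $(1-f(s))/2$. Under $Q$, both have probability $1/4$. Place the prior $\alpha$ on the states $(s,\sigma_0)$, for a fixed $\sigma_0$.

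The filters agree until $\#$ is observed. After $w\#\cdots\#$ they equal

$$\pi_k=(a(w),1-a(w),0,\dots)',\qquad q_k=(\tfrac12,\tfrac12,0,\dots)'.$$

Every such word has positive probability. So dominance holds almost surely at all times exactly when $a(w)\le1/2$ for every $w$. ∎

### C. Proof of Theorem 2

**Lemma 3.** *Let $P,Q$ be positive, and suppose all the numbers $\log(Q_{ij}/P_{ij})$ lie in an interval of length $\eta$. Then $h(q_k,\pi_k)\le K\eta$ on every run. Moreover, for $k\ge1$ put*

$$\sigma_j=\frac{(P'\pi_{k-1})_{j+1}}{(P'\pi_{k-1})_j},\qquad\hat\sigma_j=\frac{\sum_iq_{k-1}(i)Q_{ij}\,\rho_{ij}}{\sum_iq_{k-1}(i)Q_{ij}}.$$

*Then $|\log(\hat\sigma_j/\sigma_j)|\le K\eta V_j/2$.*

*Proof.* The hypothesis gives $h(Q'q,P'q)\le\eta$ for every probability vector $q$. By the triangle inequality and Result 1,

$$h(q_k,\pi_k)\le\eta+\tau(P)\,h(q_{k-1},\pi_{k-1}).$$

Since $q_0=\pi_0$, this proves the first bound.

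Let $z(i)=\pi_{k-1}(i)P_{ij}$ and $\hat z(i)=q_{k-1}(i)Q_{ij}$. Then $h(\hat z,z)\le(K+1)\eta\le2K\eta$. Let $A$ be the $X\times2$ matrix with rows $(1,\rho_{ij})$. We have $\Delta(A)\le V_j$, so $\tau(A)\le V_j/4$. Since $|\log(\hat\sigma_j/\sigma_j)|=h(A'\hat z,A'z)$, Result 1 completes the proof. ∎

Now let $Q$ be given by (5). For each $i$, the sequence $\log(Q_{ij}/P_{ij})$ is nonincreasing in $j$. Its total decrease is at most

$$\sum_j\ \sum_{m:\ m,m+1\in I(i)}|\theta_{mj}|\le\delta .$$

Both rows sum to one, so the sequence starts at or above zero and ends at or below zero. Hence

$$e^{-\delta}P_{ij}\le Q_{ij}\le e^\delta P_{ij}. \tag{7}$$

*Statement 1.* Apply Lemma 3 with $\eta=2\delta$. Since $Q_{i,j+1}\le Q_{ij}\rho_{ij}$,

$$\Lambda_{j+1,j}(q_k,\pi_k)\le\hat\sigma_j/\sigma_j\le e^{K\delta V_j}.$$

The reweighting cancels this factor, so $\underline\pi_k\le_r\pi_k$. Also,

$$h(\underline\pi_k,\pi_k)\le h(\underline\pi_k,q_k)+h(q_k,\pi_k)\le K\delta V+2K\delta .$$

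*Statement 2.* Put $a=P_{XX}/P_{1X}$ and $b=P_{11}/P_{X1}$, so that $ab=e^\Delta$. The rows of $P$ are MLR increasing probability vectors. Thus $P_{ij}/P_{1j}$ is nondecreasing in $j$, and $P_{i1}\ge P_{X1}$ and $P_{iX}\le P_{XX}$. It follows that $1/b\le P_{ij}/P_{1j}\le a$.

Let $H=Q+\kappa\mathbf 1P_1$, which has at most $R$ distinct rows. By (7) and $\kappa=a(e^\delta-e^{-\delta})$,

$$e^\delta=e^{-\delta}+\frac\kappa a\ \le\ \frac{H_{ij}}{P_{ij}}\ \le\ e^\delta+\kappa b\ \le\ e^\delta(1+2\delta e^\Delta). \tag{8}$$

Since $\rho_{ij}\ge\rho_{1j}$, (5) and (7) give

$$H_{i,j+1}-\rho_{1j}H_{ij}=Q_{i,j+1}-\rho_{1j}Q_{ij}\le e^\delta P_{ij}(\rho_{ij}-\rho_{1j}).$$

The right side is nonnegative. Summing against $\pi$ and using the lower bound in (8) yields

$$\frac{(H'\pi)_{j+1}}{(H'\pi)_j}-\rho_{1j}\le\frac{\sum_i\pi(i)P_{ij}(\rho_{ij}-\rho_{1j})}{\sum_i\pi(i)P_{ij}}=\frac{(P'\pi)_{j+1}}{(P'\pi)_j}-\rho_{1j}.$$

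So $\underline P\preceq P$. Since $P$ is TP2, all-time dominance follows as explained after Theorem 1.

By (8), Lemma 3 applies to $\underline P$ with $\eta=2\delta e^\Delta$, which gives the error bound. Finally,

$$\|P'\pi-\underline P'\pi\|_1\le2\tanh(\eta/4)\le\delta e^\Delta=\Delta e^\Delta/R .\qquad∎$$

### D. Proof of Theorem 3

We have $\log F_{ij}=\sum_{m<i,\,l<j}\theta_{ml}$. Moving $i$ to $i^*$ changes this sum by at most $V/S$, and so does moving $j$ to $j^\circ$. Lemma 3 therefore applies with $\eta=4V/S$, and gives

$$|\log(\hat\sigma_j/\sigma_j)|\le2KVV_j/S\le V_j/R .$$

The partition for column $j$ gives $e^{-V_j/R}\hat\sigma_j\le s_j\le\hat\sigma_j$. Hence

$$s_je^{-V_j/R}\le\sigma_j\le s_je^{2V_j/R}.$$

This orders the predicted distributions, and Bayes' rule preserves the order. The Hilbert distance between the two bounds is $\sum_j3V_j/R=3V/R$.

For the cost, first compute the running sums of $q_{k-1}(i)P_{i1}$ within each interval of the row $S$-partition. This takes $O(X)$ operations. Next, for each column interval, tabulate the running sums of the row interval totals weighted by $F_{i^*j^\circ}$. This takes $O(S^2)$ operations.

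Any partial sum $\sum_{m\le i}q_{k-1}(m)Q_{mj}$ can now be evaluated in $O(1)$ operations. Each $s_j$ needs $O(R)$ such sums, and $Q'q_{k-1}$ needs $X$ of them. The storage bound follows from the same count. ∎

### E. Proof of Theorem 4

*Statement 1.* Put $n=R+1$ and $\gamma=V_0/(2R)$. Let

$$P_{ij}\propto\exp\big(-\gamma\,|\min(i,n)-\min(j,n)|\big).$$

Then $\theta_{ij}=2\gamma$ if $i=j<n$, and $\theta_{ij}=0$ otherwise. So $P$ is TP2 and $V=V_0$.

Suppose the supremum in the statement is $\epsilon<\gamma/2$. Use a constant likelihood, let the prior tend to the point mass at $i\le n$, and take a limit point of the normalized bounds. This gives a positive vector $a_i$ in the range of $\operatorname{diag}(d)Q'$, with $a_i\le_rP_i$ and $h(a_i,P_i)\le\epsilon$.

After rescaling, the first $n$ coordinates of $a_1,\dots,a_n$ form a matrix $A$ of rank at most $R$, with

$$A_{ij}=C_{ij}f_{ij},\qquad C_{ij}=e^{-\gamma|i-j|},\qquad e^\epsilon\ge f_{i1}\ge\dots\ge f_{in}=1 .$$

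The Kac–Murdock–Szegő matrix $C$ has a tridiagonal inverse with off-diagonal entries $-1/(2\sinh\gamma)$. Therefore $AC^{-1}=\operatorname{diag}(f_{ii})+Z$, where

$$Z_{ij}=-\frac1{2\sinh\gamma}\sum_{l=j\pm1,\ 1\le l\le n}C_{il}(f_{il}-f_{ij}).$$

Since $f_{ij}$ is monotone in $j$, the absolute differences telescope:

$$\sum_j|Z_{ij}|\le\frac{e^\epsilon-1}{\sinh\gamma}<1\le f_{ii}.$$

The strict inequality uses $\sinh\gamma\ge2\sinh(\gamma/2)\ge e^{\gamma/2}-1$. Thus $AC^{-1}$ is strictly diagonally dominant, and $A$ has rank $R+1$. This is a contradiction.

*Statement 2.* Let $n=\min\{X,\lfloor V_0/(8\epsilon)\rfloor\}$, and assume $n\ge1$. Put $L=n(X-1)$ and $c=V_0/L$. For each $\xi\in\{0,1\}^{n\times(X-1)}$, define a transition matrix by

$$\log\rho_{ij}=c\,(i+\xi_{ij})\quad\text{for }i\le n,$$

with all later rows equal to row $n$. Each $\rho_{ij}$ is nondecreasing in $i$, and $V_j\le cn$. So these matrices are TP2 with $V\le V_0$.

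For each $i\le n$, fix a run with constant likelihood and prior close to the point mass at $i$. Choose it so close that

$$\Big|\log\frac{\pi_1(j+1)}{\pi_1(j)}-\log\rho_{ij}\Big|\le\frac c4$$

for all $j$ and all of the finitely many $\xi$.

On this run, the errors $e_j=\log\Lambda_{j,j+1}(\underline\pi_1,\pi_1)$ are nonnegative and sum to at most $\epsilon$. At most $2\epsilon/c\le(X-1)/4$ of them are $c/2$ or larger. For every other $j$,

$$\log\frac{\underline\pi_1(j+1)}{\underline\pi_1(j)}\in\Big(\log\rho_{ij}-\frac{3c}4,\ \log\rho_{ij}+\frac c4\Big],$$

so rounding recovers $\xi_{ij}$.

Each stored string therefore determines a binary array within Hamming distance $L/4$ of every $\xi$ that it encodes. By Hoeffding's inequality, such a ball contains at most a fraction $e^{-L/8}$ of all arrays. Hence $2^N\ge e^{L/8}$, and $N\ge L/8$. ∎
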